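# Particle Dual Averaging at Fixed Width: Sharp Particle Complexity and a Critical Width for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle dual averaging (PDA) minimizes the entropy regularized risk of a mean field neural network using $M$ particles per iteration. Its existing analysis lets $M$ grow with the target accuracy. We study what the algorithm does when $M$ is fixed and the number of iterations tends to infinity, for smooth losses with positive curvature.

The limiting excess objective is $O(M^{-2})$, with a constant that depends only on the loss, and this order is sharp. Hence $\Theta(\epsilon^{-1/2})$ particles give accuracy $\epsilon$ uniformly in the regularization, whereas noisy gradient descent needs $\Omega(\epsilon^{-1})$.

The iterates themselves undergo a transition. For every non-quadratic loss there is a *critical width* of order $\lambda_2^{-1/2}$, where $\lambda_2$ is the weight of the entropy. Above it, PDA converges almost surely to a unique distribution on every problem. Below a constant multiple of it, PDA can follow the dynamics of a prescribed recurrent tanh network and can fail to converge with probability one, although the objective is strictly convex. We determine the leading constant for a class of losses. For the log-cosh loss, the critical width is $(1+o(1))/(8\sqrt{\lambda_2})$.

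## 1 Introduction

In the mean field regime, a two-layer neural network is described by the distribution of its neurons, and the risk is a convex functional of that distribution (Mei et al., 2018). Adding entropy makes the minimizer unique and gives it the form of a Boltzmann distribution (Hu et al., 2019). An algorithm can keep only finitely many neurons, so it matters how much of this convex structure survives at finite width.

For noisy gradient descent, the long-time behavior at fixed width is explicit: in continuous time, the particles equilibrate to a Gibbs measure. The *particle dual averaging* method of Nitanda, Wu and Suzuki (2021) works differently. It stores a potential, draws $M$ particles from the corresponding Boltzmann distribution, evaluates the loss derivative at the resulting network, and averages the result into the potential. Its authors treat the use of finitely many particles as an error in the gradient, and show that $\tilde O(\epsilon^{-2})$ particles suffice for accuracy $\epsilon$.

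In an actual run, the width is chosen once and the iteration continues. The expected update is then in general not the gradient of any functional, so convexity does not by itself imply that the iterates have a limit. This leads to the following question.

<p align="center"><i>If PDA is run forever with a fixed number of particles, does it converge, and to what?</i></p>

We show that the objective value always settles within $O(M^{-2})$ of the optimum, while convergence of the distribution is governed by the product $\lambda_2M^2$.

### 1.1 Contributions

- **Sharp particle complexity.** The error due to finite width is $O(M^{-2})$, independently of the dimension and of both regularization parameters (Theorem 1). This order is attained for every non-quadratic loss (Theorem 4). The same error for noisy gradient descent is $\Omega(M^{-1})$ in the worst case, even for a one-particle marginal (Proposition 2).
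- **Convergence above a critical width.** Let $\kappa=\sup(\ell''')^2/\ell''$. If $64\lambda_2M^2>(1+O(1/M))\kappa$, the last iterate converges almost surely to a unique equilibrium (Theorem 2).
- **Non-convergence below it.** When $\lambda_2M^2$ is a sufficiently small constant, PDA can track any given equation $\dot w=-w+A\tanh w+b$ to a prescribed accuracy (Theorem 3). Its limit can be random or fail to exist, and the constant $64$ cannot be improved (Theorem 4 and Corollary 2).

The results cover the warm-start scheme for all $\lambda_1>0$. The polynomial particle bound of Nitanda et al. (2021) for that scheme requires weight decay $\lambda_1\ge 3/2$.

### 1.2 Related Literature

**Finite-particle error.** Mean field Langevin dynamics converges under a log-Sobolev inequality (Nitanda et al., 2022; Chizat, 2022), and its particle error is controlled uniformly in time (Chen et al., 2022). The closest benchmark for Theorem 1 is the $O(1/M)$ bound of Nitanda (2024), which does not involve the log-Sobolev constant. Entropy bounds of order $M^{-2}$ for marginals are known under conditions such as weak interaction (Lacker and Le Flem, 2023; Kook et al., 2024; see also Arnese and Lacker, 2026). Sharrock et al. (2026) identify and correct the leading finite-particle bias. Proposition 2 shows that, for noisy gradient descent, no $M^{-2}$ bound on the objective can be uniform in the regularization.

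Entropic fictitious play (Chen et al., 2023; Nitanda et al., 2023) and self-interacting diffusions (Du et al., 2023) evaluate the loss derivative at an average over *past* particles, and the latter use only one current particle. PDA evaluates it at the current particles and averages afterwards. This order of operations causes the transition studied here. Plug-in bias of this kind also occurs in conditional stochastic optimization (Y. Hu et al., 2020).

**Learning in games and stochastic approximation.** Dual averaging is due to Nesterov (2009), and its regularized form to Xiao (2009). We use the relative entropy as a Lyapunov function, as Mertikopoulos and Zhou (2019) do in games. The principle that entropy compensates for a bounded failure of monotonicity appears in Gao and Pavel (2021). Our task is to determine the size of that failure for PDA. Responses to finite samples are known to change stability in population games (Oyama et al., 2015). Our lower bounds use the ODE method (Benaïm, 1999) and the escape argument of Pemantle (1990).

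### 1.3 Notations

We write $\|\cdot\|_1$ for the $L^1$ norm, $|\cdot|$ for the Euclidean norm, and $\langle f,q\rangle=\int fq\,d\theta$. We set $J(q,q')=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)$. Pinsker's inequality gives $J(q,q')\ge\|q-q'\|_1^2$. Primes on $\ell(z,y)$ denote derivatives in $z$, and $\tanh$ acts on vectors coordinatewise.

## 2 Problem Setting

### 2.1 Regularized Risk Minimization

Let $h(\theta,x)$ be a neuron with parameter $\theta\in\mathbb R^p$. For a density $q$ and particles $\Theta=(\theta_r)_{r\le M}$, define
$$h_q(x)=\mathbb E_q[h(\theta,x)],\qquad h_\Theta(x)=\frac1M\sum_{r=1}^Mh(\theta_r,x).$$
Let $\mathcal D$ be an empirical or population distribution on $\mathcal X\times\mathcal Y\subset\mathbb R^d\times[-1,1]$. For $\lambda_1,\lambda_2>0$, set $p_0=\mathcal N(0,\frac{\lambda_2}{2\lambda_1}I_p)$ and
$$\mathcal L(q)=F(q)+\lambda_2\mathrm{KL}(q\|p_0),\qquad F(q)=\mathbb E_{\mathcal D}[\ell(h_q(x),y)].$$
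Up to a constant, the regularizer equals $\lambda_1\mathbb E_q|\theta|^2+\lambda_2\mathbb E_q\log q$. We denote the minimizer by $q_*$.

**Assumption 1.** The following conditions hold throughout.

- **(A1)** The loss is bounded and $C^4$ in $z$ on $[-1,1]\times\mathcal Y$. On this set, $\ell''\ge\mu>0$ and $|\ell^{(j)}|\le L_j$ for $1\le j\le4$.
- **(A2)** $|h|\le1$, and $h(\cdot,x)$ is smooth with $1$-Lipschitz gradient.

**Remark.** Condition (A2) is taken from Nitanda et al. (2021). Condition (A1) asks for more smoothness and curvature than they do. It holds for the squared and logistic losses used in their experiments.

We regard the loss as fixed, and call a triple $(\mathcal D,h,\lambda_1)$ satisfying (A2) a *problem*. Three constants of the loss will appear:
$$\kappa=\sup_{z,y}\frac{\ell'''(z,y)^2}{\ell''(z,y)},\qquad
\underline\kappa=\sup_{z,y}\,(1-|z|)^4\frac{\ell'''(z,y)^2}{\ell''(z,y)},\qquad
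\kappa_M=\min\Big\{\frac{L_3^2}{\mu},\ \kappa\Big(1+\frac{2L_3}{\mu M}\Big)\Big\}.$$
The loss is *quadratic* if $\ell'''\equiv0$, and then we take $L_3=0$. Otherwise $0<\underline\kappa\le\kappa$.

### 2.2 Particle Dual Averaging

PDA starts from $V_1=0$ and i.i.d. particles $\Theta^{(1)}$ drawn from $p_0$. At step $t$, it draws a fresh example $(x_t,y_t)\sim\mathcal D$ and sets
$$g_t=\frac{t}{t+1}\,\ell'(h_{\Theta^{(t)}}(x_t),y_t)\,h(\cdot,x_t),\qquad V_{t+1}=(1-\alpha_t)V_t+\alpha_tg_t,\qquad\alpha_t=\frac2{t+2}.\tag{1}$$
For $t\ge2$, the particles $\Theta^{(t)}$ are produced by an inner loop with target
$$\tilde q_t\propto\exp\Big(-\frac{V_t}{\lambda_2}-\frac{t-1}{t+1}\frac{\lambda_1}{\lambda_2}|\theta|^2\Big).$$
This is Algorithm 1 of Nitanda et al. (2021), with the weighted sum written as a recursion. We state our results for the distribution
$$q_t\propto p_0\exp(-V_t/\lambda_2)$$
represented by the stored potential. Thus $M$ is the width used *during training*. A network of any width $N$ can be drawn from $q_t$ afterwards, which adds at most $L_2/(2N)$ to the expected risk.

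### 2.3 The Inner Loop

We allow three inner loops. The *exact* one samples independently from $\tilde q_t$. The other two run $T_t$ Langevin steps of size $\eta_t$, with independent noise for each particle. They start either from $\Theta^{(t-1)}$ (*warm-start*) or from fresh samples of $p_0$ (*resampling*).

Let $\mathcal F_t$ be generated by the particles and examples of steps $s<t$. In all three cases, the particles of step $t$ are independent given $\mathcal F_t$. We measure their error by
$$\delta_t=\frac1M\sum_{r=1}^M\big\|\mathrm{Law}(\theta_r^{(t)}\mid\mathcal F_t)-q_t\big\|_1.$$

**Proposition 1 (Inner loop accuracy).** *The exact inner loop satisfies $\delta_t\le12(p+4L_1/\lambda_2)/(t+1)$. There is a constant $C$, depending only on $p,\lambda_1,\lambda_2,L_1$, such that both Langevin inner loops satisfy*
$$\mathbb E\delta_t^2\le C(\eta_t+t^{-2})$$
*whenever $\eta_s\le1/C$ and $T_s\ge C\eta_s^{-1}\log(1/\eta_s)$ for all $s$.*

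**Assumption 2.** Where indicated, we assume one of the following.

- **(A3)** $\mathbb E\delta_t^2=O(t^{-1})$.
- **(A3′)** $\mathbb E\delta_t^2=O(t^{-2})$.

The exact inner loop satisfies (A3′), as does the original schedule $\eta_t\asymp t^{-2}$. The cheaper schedule $\eta_t\asymp t^{-1}$ satisfies (A3).

## 3 Mean Dynamics at Fixed Width

Averaging the update over the particles and the example gives the field
$$G_M(q)=\mathbb E_{\mathcal D}\big[c_M(q;x,y)\,h(\cdot,x)\big],\qquad c_M(q;x,y)=\mathbb E_{\Theta\sim q^{\otimes M}}\big[\ell'(h_\Theta(x),y)\big].$$
We call $q$ an *equilibrium* if $q\propto p_0\exp(-G_M(q)/\lambda_2)$. For a quadratic loss, $G_M$ is the first variation of $F$. In general,
$$c_M(q;x,y)=\ell'(h_q(x),y)+\frac{\ell'''(h_q(x),y)}{2M}\,\mathrm{Var}_q\big(h(\theta,x)\big)+O(M^{-3/2}).$$
The variance of the neurons thus enters the coefficient of $h(\cdot,x)$. The potential contains no matching term in $h(\cdot,x)^2$, as it would if $G_M$ were a gradient. The next lemma bounds the resulting failure of monotonicity.

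**Lemma 1 (Defect of monotonicity).** *For all $M\ge1$ and all densities $q,q'$,*
$$\langle G_M(q)-G_M(q'),\,q-q'\rangle\ \ge\ -\frac{\kappa_M}{64M^2}\,\|q-q'\|_1^2.$$

The perturbation of the field has order $1/M$, but the defect has order $1/M^2$. A change $\Delta$ in the prediction gains at most $O(|\Delta|/M)$ from the variance term and pays $\mu\Delta^2$ to the curvature of the loss. The most unstable directions therefore change the variance by order one and the prediction by order $1/M$. Our lower bounds are built from such directions.

## 4 Convergence Analysis

### 4.1 Particle Complexity

We begin with the objective value, for which no relation between $M$ and $\lambda_2$ is needed.

**Theorem 1 (Accuracy at fixed width).** *There is a constant $C$, depending only on the loss, such that for every problem, every $\lambda_2>0$ and all $M,T\ge1$,*
$$\frac{2}{T(T+3)}\sum_{t=2}^{T+1}t\,\big(\mathbb E\mathcal L(q_t)-\mathcal L(q_*)\big)\le\frac{L_3^2}{4\mu M^2}+C\Big(\frac{1+\lambda_2^{-1}}{T}+\frac1{T^2}\sum_{t=1}^{T+1}t\,\mathbb E\delta_t^2\Big).$$

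Combining this with Proposition 1 for $\eta_t\asymp1/t$ gives the total complexity.

**Corollary 1 (Total complexity).** *With either warm-start or resampling, the left side above is at most $\epsilon$ after $O(\epsilon^{-1})$ outer iterations and $\tilde O(\epsilon^{-2})$ Langevin steps, using*
$$M=\max\big\{1,\lceil L_3/\sqrt{2\mu\epsilon}\,\rceil\big\}\quad\text{particles.}$$

The corresponding bounds of Nitanda et al. (2021) are $\tilde O(\epsilon^{-3})$ steps and $\tilde O(\epsilon^{-2})$ particles. As in their work, the iteration counts treat $p,\lambda_1,\lambda_2$ as constants, and the number of Langevin steps is exponential in $1/\lambda_2$. Our particle count does not depend on these parameters.

For comparison, the stationary law of continuous-time noisy gradient descent at width $M$ is
$$\pi_M(d\Theta)\propto\exp\Big(-\frac M{\lambda_2}\mathbb E_{\mathcal D}[\ell(h_\Theta(x),y)]\Big)\,p_0^{\otimes M}(d\Theta).$$
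Its one-particle marginal $\bar\pi_M$ is the counterpart of $q_t$.

**Proposition 2 (Lower bound for noisy gradient descent).** *There is $c>0$, depending only on the loss, such that for all $M\ge1$ and $\lambda_2\le c/M$, some problem satisfies $\mathcal L(\bar\pi_M)-\mathcal L(q_*)\ge c/M$.*

### 4.2 Convergence above the Critical Width

**Theorem 2 (Convergence of the last iterate).** *Suppose that*
$$\gamma:=\frac{\kappa_M}{64\lambda_2M^2}<1.$$
*Then every problem has a unique equilibrium $q_{[M]}$, and*
$$\mathcal L(q_{[M]})-\mathcal L(q_*)\le\frac{L_3^2}{8\mu M^2}.$$
*Under (A3), $\mathrm{KL}(q_{[M]}\|q_t)\to0$ almost surely. If moreover $\gamma\le1/4$, then $\mathbb E\,\mathrm{KL}(q_{[M]}\|q_t)=O(1/t)$.*

### 4.3 Dynamics below the Critical Width

For $w\in\mathbb R^k$ and $p\ge k$, let $q^w\propto p_0\exp\big(\sum_{i\le k}w_i\tanh(\theta_i/4)\big)$. Here $\theta_i$ denotes a coordinate of a single parameter.

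**Theorem 3 (Simulation of recurrent networks).** *Suppose that the loss is not quadratic. Let $A\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$ be not both zero, and let $\epsilon>0$. There is $c>0$ such that, for all $M\ge1$ and $\lambda_2\le c/M^2$, there are a problem with finitely supported $\mathcal D$ and a vector field $H$ with the following properties.*

1. *The optimum is $q_*=p_0$.*
2. *The function $H(w)-(-w+A\tanh w+b)$ and its derivative have norm at most $\epsilon$ on $\mathbb R^k$.*
3. *Under (A3′), there is a bounded adapted sequence $w_t$ such that, almost surely, $\|q_t-q^{w_t}\|_1\to0$ and*
$$w_{t+1}=w_t+\alpha_t\big(H(w_t)+\xi_t\big),\qquad\text{where }\sum_t\alpha_t\xi_t\text{ converges}.$$

By property 3, the iterates form an asymptotic pseudotrajectory of $\dot w=H(w)$ in the time $2\log t$ (Benaïm, 1999, Proposition 4.1). Recurrent networks of this type can approximate finite-time trajectories of arbitrary smooth systems (Funahashi and Nakamura, 1993). We extract three consequences of the construction. In each of them, PDA starts at the optimum and leaves it.

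**Theorem 4 (Three kinds of failure).** *Suppose that the loss is not quadratic and that PDA is run so that (A3′) holds. There is $c>0$, depending only on the loss, for which the following hold.*

1. *(Bias.) For every $M\ge1$ and $\lambda_2=c/M^2$, some problem satisfies $\liminf_t\mathcal L(q_t)-\mathcal L(q_*)\ge c/(8M^2)$ almost surely.*
2. *(No limit.) For every $M\ge1$ and $\lambda_2\le c/M^2$, there is a problem on which $q_t$ almost surely has no limit, even in the weak topology.*
3. *(Random limit.) Let $0<c'<\underline\kappa/64$. For all sufficiently large $M$ and all $\lambda_2\le c'/M^2$, there is a problem with $p=3$ and at most five examples on which $q_t$ converges almost surely to one of two distinct densities, each with probability $1/2$.*

### 4.4 The Critical Width

Define $M_c(\lambda_2)$ as the least positive integer with the following property: for every $M\ge M_c(\lambda_2)$ and every problem, the iterates $q_t$ of PDA with the exact inner loop converge almost surely in $L^1$ to a non-random density.

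**Corollary 2 (Critical width).** *For a quadratic loss, $M_c\equiv1$. For every other loss,*
$$\frac{\sqrt{\underline\kappa}}8\le\liminf_{\lambda_2\to0}\sqrt{\lambda_2}\,M_c(\lambda_2)\le\limsup_{\lambda_2\to0}\sqrt{\lambda_2}\,M_c(\lambda_2)\le\frac{\sqrt\kappa}8.$$
*In particular, $M_c(\lambda_2)\sim\sqrt{\kappa/(64\lambda_2)}$ whenever the supremum defining $\kappa$ is attained at $z=0$.*

The upper bound follows from Theorem 2, because $\kappa_M\le\kappa(1+O(1/M))$. The lower bound follows from Theorem 4(3) with $M=\lfloor\sqrt{c'/\lambda_2}\rfloor$.

## 5 Examples

**Squared loss.** Here $L_3=0$. PDA with one particle converges almost surely to $q_*$ for all $\lambda_1,\lambda_2>0$.

**Log-cosh loss.** Let $\ell(z,y)=\log\cosh(z-y)$ and $\mathcal Y=[-1,1]$. Writing $r=\tanh(z-y)$, we have $(\ell''')^2/\ell''=4r^2(1-r^2)$. The maximum is $1$, and it is attained at $z=0$ and $y=\operatorname{artanh}(2^{-1/2})<1$. Therefore
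$$M_c(\lambda_2)=\frac{1+o(1)}{8\sqrt{\lambda_2}}.$$

**Logistic loss.** For $\mathcal Y=\{\pm1\}$, we may take $\mu=e/(1+e)^2$ and $L_3=\mu\tanh(1/2)$, so $L_3^2/\mu<0.042$. The critical width is $\Theta(\lambda_2^{-1/2})$ with a small constant. At $\lambda_2=10^{-4}$, the value used for MNIST by Nitanda et al. (2021), three particles satisfy the hypothesis of Theorem 2. The limit is then within $6\times10^{-4}$ of the optimal value.

## Conclusion

At fixed width, PDA solves an equilibrium problem that need not be an optimization problem. Its objective error is $\Theta(M^{-2})$ in the worst case, uniformly in the regularization. Its iterates converge on every problem only when $M$ is at least of order $\lambda_2^{-1/2}$, unless the loss is quadratic. Appendix C.2 shows that, for the logistic loss, randomizing the width removes both effects.

Two questions remain open. First, when $\underline\kappa<\kappa$, as for the logistic loss, we determine the order of the critical width but not its constant. Second, the neurons in our lower bounds satisfy (A2) but are not of the form $\sigma(\theta^\top x)$. We do not know the critical width for a prescribed activation such as tanh.

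---

# MISSING PROOFS

## A Preliminaries

### A.1 Two Cited Results

We use the following consequence of Robbins and Siegmund (1971).

**(RS)** Let $D_t,\beta_t\ge0$ be adapted and integrable, with $\sum_t\mathbb E\beta_t<\infty$. If $\mathbb E[D_{t+1}\mid\mathcal F_t]\le(1-c\alpha_t)D_t+\beta_t$ for some $c>0$, then $D_t\to0$ almost surely.

If in addition $2c>1$ and $\mathbb E\beta_t=O(t^{-2})$, induction gives $\mathbb ED_t=O(1/t)$.

The second result is due to Vempala and Wibisono (2019).

**(VW)** Let $q\propto e^{-f}$ satisfy a log-Sobolev inequality with constant $a$, and let $\nabla f$ be $L$-Lipschitz. For $\eta\le a/(4L^2)$, the law $\rho_n$ after $n$ Langevin steps satisfies
$$\mathrm{KL}(\rho_n\|q)\le e^{-a\eta n}\mathrm{KL}(\rho_0\|q)+8\eta pL^2/a.$$

### A.2 Proof of Proposition 1

We have $\delta_1=0$, so let $t\ge2$. Put $N(\theta)=\lambda_1|\theta|^2/\lambda_2$. For $0\le\beta\le2/3$, let $Q_\beta\propto q_te^{\beta N}$ and $P_\beta\propto p_0e^{\beta N}$. Then $\tilde q_t=Q_{2/(t+1)}$.

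Since $|V_t|\le L_1$, we have $\mathrm{KL}(Q_\beta\|P_\beta)\le2L_1/\lambda_2$. Also $\mathbb E_{P_\beta}e^{(1-\beta)N/2}=2^{p/2}$. The variational formula for relative entropy gives $\mathbb E_{Q_\beta}N\le12L_1/\lambda_2+3p$. Integrating $\|\partial_\beta Q_\beta\|_1\le2\mathbb E_{Q_\beta}N$ proves the first claim.

The targets $\tilde q_t$ satisfy the hypotheses of (VW) with constants independent of $t$ and of the history. Indeed, their potentials are uniformly smooth, and they are uniformly bounded perturbations of Gaussians (Holley and Stroock, 1987).

Condition (A2) implies $|\nabla_\theta h|\le2$, so the Langevin drift is a linear contraction plus a bounded term. For small $\eta$, one step therefore satisfies
$$\mathbb E|\theta_{\rm new}|^2\le(1-c\eta)\,\mathbb E|\theta_{\rm old}|^2+C\eta.$$
Hence the second moments of all particles are uniformly bounded under both schemes.

Now condition on $\mathcal F_t$ and on the starting point $\vartheta$ of one particle. After one step, its law is Gaussian with covariance $2\eta_tI$. The relative entropy of this law with respect to $\tilde q_t$ is at most $C(1+|\vartheta|^2+\log(1/\eta_t))$. Applying (VW) to the remaining steps bounds the expected final relative entropy by $C\eta_t$. Convexity, Pinsker's inequality and the first claim complete the proof. ∎

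### A.3 Basic Inequalities

Taylor's theorem and $\mathrm{Var}(h_\Theta(x))\le1/M$ give
$$|c_M(q;x,y)-\ell'(h_q(x),y)|\le\frac{L_3}{2M}.\tag{2}$$
Couple each particle of $\Theta^{(t)}$ maximally with a sample from $q_t$, independently across particles. For each $x$, the two network outputs then differ by at most $\delta_t$ in conditional expectation. Hence, for all $(x,y)$,
$$\Big|\mathbb E\Big[\frac t{t+1}\ell'(h_{\Theta^{(t)}}(x),y)\,\Big|\,\mathcal F_t\Big]-c_M(q_t;x,y)\Big|\le e_t:=L_2\delta_t+\frac{L_1}{t+1}.\tag{3}$$

Let $U=\alpha_t(g_t-V_t)/\lambda_2$, so that $q_{t+1}\propto q_te^{-U}$ and $|U|\le2\alpha_tL_1/\lambda_2$. If $\mathrm{KL}(q\|p_0)<\infty$, Hoeffding's lemma yields
$$\mathrm{KL}(q\|q_{t+1})-\mathrm{KL}(q\|q_t)=\mathbb E_qU+\log\mathbb E_{q_t}e^{-U}\le-\frac{\alpha_t}{\lambda_2}\langle g_t-V_t,q_t-q\rangle+\frac{2\alpha_t^2L_1^2}{\lambda_2^2}.\tag{4}$$

**Lemma A.** *Let $q\propto p_0e^{-V/\lambda_2}$ with $V$ bounded. Let $g=\mathbb E_{\mathcal D}[(\ell'(h_q(x),y)+b(x,y))h(\cdot,x)]$ with $|b|\le B$. Then*
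$$\langle g-V,q-q_*\rangle\ge\mathcal L(q)-\mathcal L(q_*)+\lambda_2\mathrm{KL}(q_*\|q)-\frac{B^2}{2\mu}.$$

*Proof.* Write $z=h_q(x)$ and $z_*=h_{q_*}(x)$, and omit $y$. Strong convexity gives
$$(\ell'(z)+b)(z-z_*)\ge\ell(z)-\ell(z_*)+\frac\mu2(z-z_*)^2+b(z-z_*)\ge\ell(z)-\ell(z_*)-\frac{B^2}{2\mu}.$$
Average over $\mathcal D$, and add the identity
$$-\langle V,q-q_*\rangle=\lambda_2\big[\mathrm{KL}(q\|p_0)-\mathrm{KL}(q_*\|p_0)+\mathrm{KL}(q_*\|q)\big].\qquad∎$$

### A.4 Escape from a Repelling Point

The following lemma adapts the argument of Pemantle (1990) to a remainder that is controlled only in expectation.

**Lemma B.** *Let $w_t$ be bounded and adapted, with*
$$w_{t+1}=w_t+\alpha_t\big(H(w_t)+N_t+r_t\big).$$
*Here $H$ is continuous, $N_t$ is a bounded martingale difference, and $r_t$ is $\mathcal F_t$-measurable. Suppose that a constant $v>0$ and a bounded adapted sequence $\beta_t$ satisfy*
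$$|r_t|\le\beta_t,\qquad\mathbb E[|N_t|^2\mid\mathcal F_t]\ge v-\beta_t,\qquad\mathbb E\beta_t=O(1/t).$$
*If there is $R>0$ such that $w^\top H(w)\ge0$ for $|w|\le R$, then $\mathbb P[w_t\to0]=0$.*

*Proof.* For a large $t$, set
$$a=\sqrt{v/(14t)},\qquad\Sigma=\sum_{s\ge t}\alpha_s\beta_s,\qquad Z_t=\mathbb E[\Sigma\mid\mathcal F_t]/a.$$
Then $\mathbb EZ_t=O(t^{-1/2})$. We take $t$ so large that $2a\le R$, $\alpha_t\le a$, and all later steps have length at most $a$. Let $S$ be the first $s\ge t$ with $|w_s|\ge2a$.

For $t\le s<S$,
$$\mathbb E[|w_{s+1}|^2\mid\mathcal F_s]\ge|w_s|^2+v\alpha_s^2-5a\alpha_s\beta_s.$$
On $\{S>t\}$, the stopped process is bounded by $3a$. Moreover $v\sum_{s\ge t}\alpha_s^2\ge2v/t=28a^2$. Summing gives $28\,\mathbb P[S=\infty\mid\mathcal F_t]\le9+5Z_t$, and so $\mathbb P[S<\infty\mid\mathcal F_t]\ge1/2-Z_t$.

Let $\hat w_s=w_s/|w_s|$, with value $0$ at the origin. Whenever $|w_s|\le R$,
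$$|w_{s+1}|\ge|w_s|+\alpha_s\hat w_s^\top N_s-\alpha_s\beta_s.$$
The martingale $\sum_{S\le s<n}\alpha_s\hat w_s^\top N_s$ has conditional variance at most $Ca^2$, with $C$ independent of $t$. By the one-sided Kolmogorov inequality, it stays above $-a$ with conditional probability at least $c=1/(1+C)$.

If $S<\infty$, the martingale stays above $-a$, and $\Sigma\le a/2$, then the event
$$B_t=\{w_s\to0,\ \text{and }|w_s|\le R\text{ for all }s\ge t\}$$
cannot occur. Markov's inequality for $\Sigma$ therefore gives $\mathbb P[B_t\mid\mathcal F_t]\le1-c/2+3Z_t$.

For fixed $n$ and $t\ge n$, we have $B_n\subset B_t$. Letting $t\to\infty$, Lévy's zero-one law gives $\mathbf 1_{B_n}\le1-c/2$ almost surely. Thus $\mathbb P[B_n]=0$ for every $n$. ∎

## B Proof of Main Results

### B.1 Accuracy at Fixed Width

*Proof of Theorem 1.* Put $D_t=\mathbb E\,\mathrm{KL}(q_*\|q_t)$ and $\mathcal E_t=\mathbb E\mathcal L(q_t)-\mathcal L(q_*)\ge0$. By (2) and (3), Lemma A applies to $g=\mathbb E[g_t\mid\mathcal F_t]$ with $B=L_3/(2M)+e_t$. Substituting into (4) gives
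$$\lambda_2D_{t+1}\le(1-\alpha_t)\lambda_2D_t-\alpha_t\mathcal E_t+\alpha_t\Big(\frac{L_3^2}{4\mu M^2}+\frac{\mathbb Ee_t^2}{\mu}\Big)+\frac{2\alpha_t^2L_1^2}{\lambda_2}.$$
Multiply by $(t+1)(t+2)/2$ and sum over $1\le t\le T+1$. The terms in $D_t$ telescope, and $\lambda_2D_1\le F(p_0)-F(q_*)\le2L_1$. We obtain
$$\sum_{t=1}^{T+1}(t+1)\mathcal E_t\le2L_1+\frac{4L_1^2(T+1)}{\lambda_2}+\frac{(T+1)(T+4)}2\,\frac{L_3^2}{4\mu M^2}+\frac1\mu\sum_{t=1}^{T+1}(t+1)\mathbb Ee_t^2.$$
Divide by $T(T+3)/2$. The claim follows from
$$\frac{(T+1)(T+4)}{T(T+3)}\le1+\frac2T,\qquad e_t^2\le2L_2^2\delta_t^2+\frac{2L_1^2}{(t+1)^2}.\qquad∎$$

### B.2 Defect of Monotonicity

*Proof of Lemma 1.* Fix $(x,y)$ and omit it from the notation. Let $\Delta=h_q-h_{q'}$ and $Q_s=q'+s(q-q')$ for $s\in[0,1]$. It suffices to bound $\Delta\,(c_M(q)-c_M(q'))$ from below.

Let $S$ be the sum of $M-1$ independent neuron outputs under $Q_s$. For $a\in[-1,1]$, define
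$$\psi(a)=M\,\mathbb E\,\ell'\Big(\frac{a+S}M\Big).$$
Differentiating the product measure gives
$$\frac d{ds}c_M(Q_s)=\langle\psi(h),q-q'\rangle.$$
Moreover, $\psi'=\mathbb E\ell''\ge\mu$ and $\psi''=\mathbb E\ell'''/M$.

Interpolate $\psi$ linearly at the Chebyshev nodes $\pm2^{-1/2}$. The interpolant has slope $m=\psi'(a_0)\ge\mu$ for some $a_0$. Its error at $a\in[-1,1]$ is at most
$$\tfrac12\|\psi''\|_\infty\,|a^2-\tfrac12|\le\tfrac14\|\psi''\|_\infty.$$
By Jensen's inequality and $|\psi''|\le L_3/M$,
$$M^2\psi''(a)^2\le\kappa\,\psi'(a)\le\kappa\Big(m+\frac{2L_3}M\Big)\le\kappa\Big(1+\frac{2L_3}{\mu M}\Big)m.$$
Also $M^2\psi''(a)^2\le L_3^2\le(L_3^2/\mu)m$. Hence $\|\psi''\|_\infty\le\sqrt{\kappa_Mm}/M$, and
$$\Delta\,\frac d{ds}c_M(Q_s)\ge m\Delta^2-\frac{\sqrt{\kappa_Mm}}{4M}\,|\Delta|\,\|q-q'\|_1\ge-\frac{\kappa_M}{64M^2}\|q-q'\|_1^2.$$
Integrate over $s$ and average over $\mathcal D$. ∎

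### B.3 Convergence of the Last Iterate

*Proof of Theorem 2.* **Existence.** The set $\mathcal K=\{c\in L^2(\mathcal D):|c|\le L_1\}$ is convex, and it is compact and metrizable in the weak topology. For $c\in\mathcal K$, let
$$Q_c\propto p_0\exp\big(-\mathbb E_{\mathcal D}[c\,h(\cdot,x)]/\lambda_2\big).$$
If $c_n\to c$ weakly, the exponents converge pointwise and boundedly, so $Q_{c_n}\to Q_c$ in $L^1$. Then $c_M(Q_{c_n};\cdot)\to c_M(Q_c;\cdot)$ uniformly. The Schauder–Tychonoff theorem gives a fixed point of $c\mapsto c_M(Q_c;\cdot)$, and hence an equilibrium $q_{[M]}$.

**Uniqueness and accuracy.** Let $q\propto p_0e^{-V/\lambda_2}$ with $V$ bounded. Then
$$\langle G_M(q_{[M]})-V,\,q-q_{[M]}\rangle=\lambda_2J(q,q_{[M]}).$$
Adding Lemma 1 and using Pinsker's inequality gives
$$\langle G_M(q)-V,\,q-q_{[M]}\rangle\ge(1-\gamma)\lambda_2J(q,q_{[M]}).\tag{5}$$
If $q$ is an equilibrium, the left side vanishes, so $q=q_{[M]}$. The accuracy bound is Lemma A with $g=V=G_M(q_{[M]})$ and $B=L_3/(2M)$.

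**Convergence.** Let $D_t=\mathrm{KL}(q_{[M]}\|q_t)$ and $J_t=J(q_t,q_{[M]})\ge D_t$. By (3), (4), (5) and Young's inequality,
$$\begin{aligned}
\mathbb E[D_{t+1}\mid\mathcal F_t]&\le D_t-\alpha_t(1-\gamma)J_t+\frac{\alpha_te_t}{\lambda_2}\sqrt{J_t}+\frac{2\alpha_t^2L_1^2}{\lambda_2^2}\\
&\le\Big(1-\frac34(1-\gamma)\alpha_t\Big)D_t+\frac{\alpha_te_t^2}{(1-\gamma)\lambda_2^2}+\frac{2\alpha_t^2L_1^2}{\lambda_2^2}.
\end{aligned}$$
Under (A3), the last two terms have expectation $O(t^{-2})$, so (RS) applies. If $\gamma\le1/4$, then $2\cdot\frac34(1-\gamma)\ge\frac98>1$, which gives the rate. ∎

### B.4 Construction for the Lower Bounds

Choose $(z_0,y_0)$ with $|z_0|<1$ and $\ell'''(z_0,y_0)\ne0$. Write
$$f(a)=\ell'(z_0+a,y_0),\qquad f_1=f'(0)>0,\qquad f_2=f''(0)\ne0.$$
The construction has the following parameters:

- a nonempty set $I\subset\{1,\dots,k\}\times\{0,\dots,k\}$;
- an amplitude $\tau>0$;
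- nonzero numbers $\rho_{ij}$, for $(i,j)\in I$, with $|z_0|+\tau+|\rho_{ij}|\le1$;
- a number $\lambda_0\ge\lambda_2$.

The parameter $\theta$ has coordinates $\theta_i$ for $1\le i\le k$, and $\theta_{ijs}$ for $(i,j)\in I$ and $s\in\{\pm1\}$. Put
$$u_i=\tanh(\theta_i/4),\qquad u_0=1,\qquad v_{ijs}=\tanh(\theta_{ijs}/4).$$
There are $4|I|$ inputs $x_{ijss'}$, indexed by $(i,j)\in I$ and $s,s'\in\{\pm1\}$, with
$$h(\theta,x_{ijss'})=z_0+s\rho_{ij}u_i+s'\tau\,v_{ijs}\,\frac{1+su_j}2.\tag{6}$$
Each has probability $\lambda_2/(4|I|\lambda_0)$. Any remaining probability goes to one more input on which $h\equiv z_0$. All labels equal $y_0$. In (6), $u_i$ controls the mean of the output and $u_j$ controls its variance.

Condition (A2) holds because the first two derivatives of $\tanh(\cdot/4)$ are bounded by $1/4$ and $1/16$. At $q=p_0$, all predictions equal $z_0$, and the first variation of $F$ is the constant $f(0)z_0$. By convexity, $p_0$ minimizes $F$. Hence
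$$q_*=p_0,\qquad\mathcal L(q)-\mathcal L(q_*)\ge\lambda_2\mathrm{KL}(q\|p_0).\tag{7}$$

By (1), we have $q_t=q^{w_t,\zeta_t}$, where
$$q^{w,\zeta}\propto p_0\exp\Big(\sum_iw_iu_i+\sum_{i,j,s}\zeta_{ijs}v_{ijs}\frac{1+su_j}2\Big).$$
The coefficients start at zero and are multiplied by $1-\alpha_t$ at each step. When $x_t=x_{ijss'}$, the coordinates $w_i$ and $\zeta_{ijs}$ also receive the increments
$$-\alpha_ts\rho_{ij}\hat c_t/\lambda_2\quad\text{and}\quad-\alpha_ts'\tau\hat c_t/\lambda_2,\qquad\text{where }\hat c_t=\frac t{t+1}\ell'(h_{\Theta^{(t)}}(x_t),y_0).$$
In particular, $(w_t,\zeta_t)$ stays in a compact set.

Write $c_{ijss'}=c_M(q^{w,\zeta};x_{ijss'},y_0)$, which is smooth in $(w,\zeta)$. By (3), the conditional mean increments of $w_i$ and $\zeta_{ijs}$, divided by $\alpha_t$, equal the following up to $O(e_t)$:
$$\mathcal H_i(w,\zeta)=-w_i-\frac1{4|I|\lambda_0}\sum_{j,s,s'}s\rho_{ij}c_{ijss'},\qquad
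\mathcal Z_{ijs}(w,\zeta)=-\zeta_{ijs}-\frac{\tau(c_{ijs+}-c_{ijs-})}{4|I|\lambda_0}.$$
Define $H(w)=\mathcal H(w,0)$.

**Lemma C (Reduction to the variables $w$).** *Under (A3′), $\zeta_t\to0$ almost surely. The sequence $w_t$ satisfies the recursion of Lemma B, together with its conditions on $N_t$, $r_t$ and $\beta_t$. Property 3 of Theorem 3 holds.*

*Proof.* Given all other coordinates, the law of $v_{ijs}$ under $q^{w,\zeta}$ is a symmetric law tilted by $\exp(\zeta_{ijs}v(1+su_j)/2)$. If $\zeta_{ijs}\ge0$, it stochastically dominates the law of $-v_{ijs}$. Then $h(\theta,x_{ijs+})$ stochastically dominates $h(\theta,x_{ijs-})$. Since $\ell'$ is increasing, $c_{ijs+}\ge c_{ijs-}$. The inequality reverses when $\zeta_{ijs}\le0$.

It follows that $\zeta^\top\mathcal Z\le-|\zeta|^2$, and so
$$\mathbb E[|\zeta_{t+1}|^2\mid\mathcal F_t]\le(1-2\alpha_t)|\zeta_t|^2+C\alpha_te_t+C\alpha_t^2.$$
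Under (A3′), $\mathbb Ee_t=O(1/t)$. Hence (RS) gives $\zeta_t\to0$ and $\mathbb E|\zeta_t|^2=O(1/t)$.

Changing the signs of all coordinates $\theta_{ijs}$ sends $\zeta$ to $-\zeta$ and exchanges $s'=\pm1$. Thus $\mathcal H$ is even in $\zeta$, and $\mathcal H(w,\zeta)=H(w)+O(|\zeta|^2)$ on compact sets. The remainder $r_t$ is therefore bounded by $\beta_t=C(e_t+|\zeta_t|^2)$, whose expectation is $O(1/t)$.

Suppose that the particles were drawn exactly from $q^{w,\zeta}$. The increment of $w$ would then have positive variance, because (6) is nonconstant and $\ell'$ is strictly increasing. By compactness, this variance is at least $v\alpha_t^2$ for some $v>0$. The actual joint law of the particles differs from the exact one by at most $M\delta_t$ in $L^1$. After enlarging $C$, we get $\mathbb E[|N_t|^2\mid\mathcal F_t]\ge v-\beta_t$.

Finally, $\sum_t\alpha_tN_t$ is a martingale bounded in $L^2$, and $\sum_t\alpha_t\mathbb E|r_t|<\infty$. Both series therefore converge almost surely. Since $\zeta_t\to0$, also $\|q_t-q^{w_t}\|_1\to0$. ∎

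Set $\nu=\tau/\sqrt M$ and $\sigma^2=\mathbb E_{p_0}u_1^2$. For fixed $\lambda_2$, we have $\sigma^2\to1$ as $\lambda_1\to0$.

**Lemma D (Expansion of the drift).** *Suppose that $|\rho_{ij}|\le K\nu^2$. With the convention $\tanh w_0=1$,*
$$H_i(w)=-w_i-\frac1{|I|\lambda_0}\sum_{j:(i,j)\in I}\rho_{ij}\Big(f_1\rho_{ij}\tanh w_i+\frac{f_2\nu^2}4\tanh w_j+R_{ij}(w)\Big),$$
*where $\|R_{ij}\|_{C^1(\mathbb R^k)}\le C\nu^2(\nu+1-\sigma^2)$. The constant $C$ depends only on $K$, $k$ and the loss.*

*Proof.* Under $q^{w,0}$, all coordinates are independent and each $v_{ijs}$ is symmetric. Write $m(w_i)=\mathbb Eu_i$, with $m(w_0)=1$. For both values of $s'$, we have $c_{ijss'}=\mathbb Ef(\bar Y_s)$, where $\bar Y_s$ is the average of $M$ independent copies of
$$Y_s=s\rho_{ij}u_i+\tau v_{ijs}(1+su_j)/2.$$
Direct computation gives
$$\mathbb E\bar Y_+-\mathbb E\bar Y_-=2\rho_{ij}m(w_i),\qquad\mathbb E\bar Y_+^2-\mathbb E\bar Y_-^2=\nu^2\sigma^2m(w_j).$$

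Let $R(a)=f(a)-f(0)-f_1a-f_2a^2/2$, so that $|R^{(l)}(a)|\le C|a|^{3-l}$ for $l\le2$. The second term of $Y_s$ is centered and bounded by $\tau$, so $\mathbb E\bar Y_s^4\le C\nu^4$. Hence $|\mathbb ER(\bar Y_s)|\le C\nu^3$.

For the derivative, let $S$ be the sum of $M-1$ copies of $Y_s$, and put $\psi(a)=M\,\mathbb ER((a+S)/M)$. Then
$$\partial_{w_l}\mathbb ER(\bar Y_s)=\mathrm{Cov}(\psi(Y_s),u_l).$$
The same moment estimate gives $|\psi'(0)|\le C\nu^2$, and $|\psi''(a)|\le C\nu/M$ for $|a|\le|\rho_{ij}|+\tau$. Moreover, $|Y_s|\le C\tau$ and $|\mathrm{Cov}(Y_s,u_l)|\le K\nu^2$. Expanding $\psi$ at zero bounds the covariance by $C(\nu^4+\tau^2\nu/M)\le C\nu^3$. Thus, in $C^1(\mathbb R^k)$,
$$\frac14\sum_{s,s'}s\,c_{ijss'}=f_1\rho_{ij}m(w_i)+\frac{f_2\nu^2\sigma^2}4\,m(w_j)+O(\nu^3).$$

It remains to compare $m$ with $\tanh$. Tilting by $e^{wu}$ reweights the law of $|u|$ by the increasing function $\cosh(w|u|)$, so $\mathbb E_wu^2\ge\sigma^2$. We also have $m(w)=\mathbb E_w[|u|\tanh(w|u|)]$. For $w\ge0$ and $r\in[0,1]$, concavity gives
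$$r^2\tanh w\le r\tanh(rw)\le\tanh w.$$
Since $m$ is odd, it follows that $|m-\tanh|\le1-\sigma^2$ on $\mathbb R$. Finally, $m'=\mathbb E_wu^2-m^2$, so $|m'-\tanh'|\le3(1-\sigma^2)$. ∎

### B.5 Simulation and Its Consequences

*Proof of Theorem 3.* Put $A_{i0}=b_i$ and $I=\{(i,j):A_{ij}\ne0\}$. For a small constant $\tau$, choose
$$\rho_{ij}=-\frac{\tau\nu^2A_{ij}}{f_2},\qquad\lambda_0=\frac{\tau\nu^4}{4|I|}=\frac{\tau^5}{4|I|M^2}.$$
Since $\nu\le\tau$, Lemma D gives
$$H(w)=-w+A\tanh w+b+O(\tau+1-\sigma^2)$$
in $C^1(\mathbb R^k)$, uniformly in $M$. Fix $\tau$ small and set $c=\tau^5/(4|I|)$. Given $\lambda_2\le c/M^2$, take $\lambda_1$ small. Property 2 follows, and properties 1 and 3 follow from (7) and Lemma C. ∎

*Proof of Theorem 4.* We first record three facts about the construction.

- If $w_t$ converges, its limit is a zero of $H$. This follows from property 3 and $\sum_t\alpha_t=\infty$.
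- If $k=1$ and $H$ has finitely many zeros, then $w_t$ converges almost surely. Indeed, let $U'=-H$. Taylor's formula gives
$$U(w_{t+1})=U(w_t)-\alpha_tH(w_t)^2-\alpha_tH(w_t)(N_t+r_t)+O(\alpha_t^2).$$
The last two terms form convergent series and $U(w_t)$ is bounded, so $U(w_t)$ converges. The limit set of $w_t$ is an interval on which $U$ is constant, and hence a point.
- If $I$ contains no pair $(i,0)$, the problem is invariant under the map $\theta_i\mapsto-\theta_i$, $\theta_{ijs}\mapsto\theta_{ij,-s}$, combined with the relabeling $s\mapsto-s$ of the inputs. All three inner loops respect this symmetry. Thus $H$ is odd, and $(w_t)$ has the same law as $(-w_t)$.

**(1)** Apply Theorem 3 with $k=1$, $A=0$, $b=1$ and $\epsilon=0.1$, arranging also that $1-\sigma^2\le0.1$. Then $H$ has a single zero $w_\infty\ge0.9$, and $w_t\to w_\infty$. Hence
$$\mathbb E_{q_t}u_1\to m(w_\infty)\ge\tanh(0.9)-0.1>1/2.$$
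Since $\mathbb E_{p_0}u_1=0$, Pinsker's inequality and (7) give $\liminf_t\mathcal L(q_t)-\mathcal L(q_*)\ge\lambda_2/8$.

**(2)** Take $k=2$, $b=0$ and
$$A=\begin{pmatrix}2&-4\\4&2\end{pmatrix},$$
which is $\sqrt{20}$ times the rotation by $\arctan2$. For $w\ne0$, the vectors $w$ and $\tanh w$ have the same signs and the same ordering of absolute values. The angle between them is therefore at most $\pi/4$.

It follows that the component of $A\tanh w$ orthogonal to $w$ has length at least
$$\sqrt{20}\,\sin(\arctan2-\pi/4)\,|\tanh w|=\sqrt2\,|\tanh w|\ge c_0\min\{1,|w|\}$$
for a constant $c_0>0$. Since $H(0)=0$, property 2 gives $|H(w)+w-A\tanh w|\le\epsilon\min\{1,|w|\}$. For small $\epsilon$, the origin is thus the only zero of $H$.

The symmetric part of $A-I_2$ is $I_2$, so $w^\top H(w)\ge0$ near the origin. By Lemma B, $w_t$ almost surely does not converge to zero, and hence does not converge at all. Finally, $\mathbb E_{q_t}u_i=m(w_{t,i})+o(1)$, the function $m$ is strictly increasing, and $w_t$ is bounded. So $q_t$ has no weak limit.

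We let $c$ be the smaller of the constants obtained in (1) and (2).

**(3)** By the definition of $\underline\kappa$, we can choose $(z_0,y_0)$ and $\tau<1-|z_0|$ with
$$a:=\frac{f_2^2\tau^4}{64f_1c'}>1.$$
Use the construction with
$$k=1,\qquad I=\{(1,1)\},\qquad\rho_{11}=-\frac{f_2\nu^2}{8f_1},\qquad\lambda_0=\frac{c'}{M^2}.$$
It has $p=3$ and at most five examples. The constraint $|z_0|+\tau+|\rho_{11}|\le1$ holds for large $M$. Since
$$-\frac{\rho_{11}}{\lambda_0}\Big(f_1\rho_{11}+\frac{f_2\nu^2}4\Big)=\frac{f_2^2\nu^4}{64f_1\lambda_0}=a,$$
Lemma D gives, in $C^1(\mathbb R)$,
$$H(w)=-w+a\tanh w+O(M^{-1/2}+1-\sigma^2).$$
For large $M$ and small $\lambda_1$, the odd function $H$ has exactly three zeros, $0$ and $\pm w_\infty$, and $H'(0)>0$. The sequence $w_t$ converges to one of them, and Lemma B excludes $0$. By symmetry, $q_t$ converges to each of $q^{w_\infty}$ and $q^{-w_\infty}$ with probability $1/2$. ∎

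# ADDITIONAL RESULTS AND DISCUSSIONS

## C Other Finite-Width Updates

### C.1 Noisy Gradient Descent

*Proof of Proposition 2.* The problem offers one quiet but biased neuron, and many noisy neurons whose average is accurate. A narrow network prefers the first.

Let $p=1$, let $x=(x_0,\dots,x_K)$ be uniform on $\{\pm1\}^{K+1}$, and fix a label $y_0$. We normalize $\ell(0,y_0)=0$. Take a smooth partition of unity $\phi_0,\dots,\phi_K$ on $\mathbb R$, with at most two nonzero terms at each point, such that
$$p_0(\phi_0=1)\ge\frac14,\qquad p_0(\phi_j=1)\ge\frac1{4K}\quad(j\ge1).$$
Define
$$h(\theta,x)=\beta\phi_0(\theta)x_0+\sum_{j\ge1}\phi_j(\theta)x_j,\qquad\beta^2=\frac{\mu}{16L_2M}.$$
Dilating the partition together with $p_0$ shows that (A2) holds when $\lambda_1$ is small.

Every network has mean zero over $x$. Its risk therefore lies between $\frac\mu2\|\cdot\|^2$ and $\frac{L_2}2\|\cdot\|^2$, where $\|\cdot\|$ is its norm in $L^2(\mathcal D)$. Since the $\phi_j$ are nonnegative,
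$$\|h_\Theta\|^2\ge\frac1{M^2}\sum_r\sum_{j\ge1}\phi_j(\theta_r)^2\ge\frac1{2M^2}\sum_r(1-\phi_0(\theta_r))^2.$$

The measure $\pi_M$ minimizes the expected risk of $h_\Theta$ plus $\frac{\lambda_2}M\mathrm{KL}(\cdot\|p_0^{\otimes M})$. Comparing it with $p_0(\cdot\mid\phi_0=1)^{\otimes M}$ gives, for small $c$,
$$\frac\mu{4M}\,\mathbb E_{\bar\pi_M}(1-\phi_0)^2\le\frac{L_2\beta^2}2+\lambda_2\log4\le\frac\mu{16M}.$$
Thus $\mathbb E_{\bar\pi_M}\phi_0\ge1/2$, and
$$\mathcal L(\bar\pi_M)\ge\frac{\mu\beta^2}8=\frac{\mu^2}{128L_2M}.$$

On the other hand, the uniform mixture of the laws $p_0(\cdot\mid\phi_j=1)$, $j\ge1$, has density at most $4$ with respect to $p_0$. It shows that $\mathcal L(q_*)\le L_2/(2K)+\lambda_2\log4$. Taking $K$ large and $c$ small completes the proof. ∎

### C.2 Randomized Width for the Logistic Loss

The transition comes from inserting a sample mean into $\ell'$. For the logistic loss, it can be removed by the classical device of sampling terms of a power series (Bhanot and Kennedy, 1985).

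We have $\ell'(z,y)=\frac12\tanh(z/2)-\frac y2$. Write $\tan(z/2)=\sum_{j\ge0}a_jz^{2j+1}$, where all $a_j>0$. At each step, draw $K=j$ with probability $a_j/\tan\frac12$, and generate $2K+1$ particles with the exact or resampling inner loop. In (1), replace the loss derivative by
$$\frac{(-1)^K}2\tan\Big(\frac12\Big)\prod_{r=1}^{2K+1}h(\theta_r,x_t)-\frac{y_t}2.$$

**Proposition A.** *This update uses $1/\sin1<1.19$ particles per step on average. It satisfies Theorem 1 without the term in $M^{-2}$. Under (A3), for all $\lambda_1,\lambda_2>0$, we have $\mathrm{KL}(q_*\|q_t)\to0$ almost surely and $\mathbb E\,\mathrm{KL}(q_*\|q_t)=O(1/t)$.*

*Proof.* Differentiating the series at $z=1$ gives
$$\mathbb E[2K+1]=\frac{\frac12\sec^2\frac12}{\tan\frac12}=\frac1{\sin1}.$$
The estimator is bounded by $1$. Since $\tanh(z/2)=\sum_j(-1)^ja_jz^{2j+1}$, its mean for i.i.d. particles with law $q$ is exactly $\ell'(h_q(x),y)$.

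Hence (3) and (4) hold with $L_1=1$ and with $c_M(q;x,y)$ replaced by $\ell'(h_q(x),y)$, and the left side of (2) vanishes. The mean field is now the first variation of $F$. It is monotone, and its equilibrium is $q_*$. The proofs of Theorems 1 and 2 apply with no bias term and with $\gamma=0$. ∎
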